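\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ellbar}{\underline{\ell}}

\title{An Elementary Proof of the Viscosity Characterization\\ for a Reflected Running-Maximum Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
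\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Carmona and Cui on the electricity cost of a data center. In their model, a reflected mean-reverting load with constant volatility is steered by a bounded drift control over a finite horizon, and its peak is charged through a convex, nondecreasing $C^2$ function of polynomial growth. The theorem identifies the value function as the only viscosity solution of polynomial growth of an HJB system on a wedge, with a Neumann condition on one side and an oblique condition on the other.

We prove the comparison principle for semicontinuous functions of polynomial growth. A diagonal quadratic penalty, with weight $n^2$ on the load and weight $n$ on its maximum, replaces the theory of oblique derivative problems in domains with corners. Interpolation by a parabola replaces the Crandall--Ishii lemma. Dynamic programming is obtained by backward induction on a time grid.
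\end{abstract}

\section{Introduction}

A large consumer of electricity pays for its peak demand, and it may be rewarded for lowering its consumption when the grid is under stress. Carmona and Cui \cite{CC} model a data center exposed to both incentives. Its load $L$ is a controlled diffusion reflected at a minimal level $\ellbar$, and its bill depends on the running maximum $M$ of the load. The pair $(L,M)$ lives in the wedge $\{\ellbar\le\ell\le m\}$. It is pushed in the $\ell$-direction on the side $\ell=\ellbar$ and in the $m$-direction on the side $\ell=m$, so the Hamilton-Jacobi-Bellman (HJB) equation carries two boundary conditions which meet at a corner.

\vskip 2pt
Control of a running maximum was studied in \cite{HS}. Viscosity characterizations by oblique derivative problems appear in \cite{Barron,BDR} and, together with numerical schemes, in \cite{BPZ,KPZ}. For the reflected model, the main result of \cite{CC} (Theorems 7.1 and 7.2 there) states that the value function solves the HJB system, and that comparison holds for locally uniformly continuous functions of polynomial growth. For existence, \cite{CC} adds a cost coordinate to the state, passes to a canonical space, and uses measurable selection and the weak dynamic programming principle of \cite{BT}. For comparison, it maps the wedge to a quadrant and combines the corner test functions of Dupuis and Ishii \cite{DI} with the second-order theory of \cite{CIL}. Building such test functions is the hard part of general comparison theorems at a corner; see also \cite{IK}.

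\vskip 2pt
Our purpose is to prove the same result without these tools. The main observation is that the doubling of variables can be carried out on the wedge itself, with the spatial penalty
\[
\tfrac12n^2(\ell-\ell')^2+\tfrac12n(m-m')^2 .
\]
On the side $\ell=\ellbar$, its $\ell$-derivative is nonpositive, which is the sign required. On the side $\ell=m$, its $m$-derivative may be positive, but it is at most $n|\ell-\ell'|$ because $m'\ge\ell'$. At the maximum points this error tends to zero, since the penalty does. The corner needs no separate treatment.

\vskip 2pt
The proof has three parts: (i) one pathwise estimate, which gives the growth and regularity of the value function; (ii) backward induction, which gives the dynamic programming principle and then existence; and (iii) the doubling argument, which gives comparison without the continuity assumption of \cite{CC}. Its tools from stochastic analysis are the explicit Skorokhod map, It\^o's formula and discrete-time optional sampling. No theorem on viscosity solutions or stochastic control is assumed.

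\vskip 2pt
Several ingredients are borrowed. The reduction of the peak charge to a terminal cost is in \cite{CC}. Approximation by step controls is Krylov's route to dynamic programming \cite{Krylov}, and the passage from there to the viscosity inequalities is the classical one, also followed in \cite{CC}. Barriers which make boundary inequalities strict, and separate penalty parameters for separate coordinates, are familiar devices; see \cite[Section 7]{CIL} and \cite{DFKN}. Lemma \ref{le:sums} is a one-directional form of the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL}. Its proof keeps the usual sup-convolution, but replaces Alexandrov's theorem and Jensen's lemma by the parabola argument behind Schwarz's theorem on symmetric second derivatives. Our contribution is to show that this replacement and the weights above suffice for the present problem.

\section{The Reflected Running-Maximum Control Problem}
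\label{sec:model}

The setting is that of \cite{CC}, and its assumptions are in force throughout. Let $T>0$, and let $W$ be a Brownian motion with respect to a filtration $\FF=(\cF_t)_{0\le t\le T}$ satisfying the usual conditions. The class $\cA$ of controls consists of the progressively measurable processes with values in $A=[\underline\delta,\overline\delta]$, where $\underline\delta<0<\overline\delta$. We write
\[
D=\{z=(\ell,m):\ellbar\le\ell\le m\},\qquad Q=[0,T]\times D,
\]
and $\|\cdot\|$ for the supremum norm on $[0,T]$.

\subsection{Underlying state process}

Let $\lambda,\sigma>0$ and let $\Theta:[0,T]\to\RR$ be continuous. Given $(t,z)\in Q$ and $\delta\in\cA$, the state $Z^{t,z,\delta}=Z=(L,M)$ equals $z$ on $[0,t]$, and for $s\ge t$,
\begin{equation}
\label{fo:state}
dL_s=\bigl[\delta_s-\lambda(L_s-\Theta_s)\bigr]\dd s+\sigma\dd W_s+dK_s,
\qquad M_s=m\vee\max_{r\le s}L_r .
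\end{equation}
Here $L\ge\ellbar$, and $K$ is continuous, nondecreasing, null on $[0,t]$, and grows only when $L=\ellbar$. Likewise $M$ grows only when $L=M$.

\subsection{Cost Functional and Value Function}

We gather the adjustment cost and the demand-response reward in
\[
c(t,\ell,\alpha)=(a+b\ell-\alpha_0)\alpha+\frac\beta2\alpha^2-\Pi_t(B_t-\ell)^+,\qquad\alpha\in A,
\]
where $a,\alpha_0\in\RR$, $b\ge0$, $\beta>0$, and $B$ and $\Pi\ge0$ are continuous on $[0,T]$. The peak penalty is $g=\kappa\varphi$, where $\kappa>0$ and $\varphi$ is a convex, nondecreasing $C^2$ function of polynomial growth on $[\ellbar,\infty)$. Fix $q\ge1$ with $|g(m)|\le C(1+|m|)^q$. Since $0\le g'(m)\le g(m+1)-g(m)$, a bound of the same form holds for $g'$. The value function is
\[
v(t,z)=\inf_{\delta\in\cA}\EE\Bigl[\int_t^Tc(s,L_s,\delta_s)\dd s+\int_t^Tg'(L_s)\dd M_s\Bigr].
\]
As $L=M$ on the support of $dM$, the last integral equals $g(M_T)-g(m)$. We therefore work with $V(t,z)=v(t,z)+g(m)$, that is,
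\[
V(t,z)=\inf_{\delta\in\cA}\EE\bigl[Y^{t,z,\delta}\bigr],
\qquad
Y^{t,z,\delta}=\int_t^Tc(s,L_s,\delta_s)\dd s+g(M_T).
\]

\section{Regularity of the State Process and of the Value Function}

\begin{proposition}[Pathwise estimate]
\label{pr:path}
Let $(Z,Y)$ and $(Z',Y')$ correspond to $(t,z,\delta)$ and $(t',z',\delta')$, with $t\le t'$. Then
\begin{equation}
\label{fo:growth}
\|Z\|\le C(1+|z|+\|W\|),\qquad |Y|\le C(1+|z|+\|W\|)^q .
\end{equation}
If $z$ and $z'$ lie in a compact set $\cK\subset D$, then
\begin{equation}
\label{fo:stability}
\|Z-Z'\|\le C_\cK\,\Delta,\qquad |Y-Y'|\le C_\cK(1+\|W\|)^q\Delta,
\end{equation}
where
\[
\Delta=|z-z'|+(t'-t)+\max_{t\le s\le t'}|W_s-W_t|+\int_0^T|\delta_s-\delta'_s|\dd s .
\]
The constants depend only on the model data and, where indicated, on $\cK$.
\end{proposition}

\begin{proof}
The Skorokhod map $\mathcal S(x)_s=x_s+\max_{r\le s}(\ellbar-x_r)^+$ is $2$-Lipschitz for the supremum norm on each interval $[0,s]$. By Picard iteration and Gronwall's lemma, the equation $L=\mathcal S(x-\lambda\int_0^\cdot L_r\dd r)$ has a unique solution for each continuous path $x$, and $x\mapsto L$ is nonanticipative and $2e^{2\lambda T}$-Lipschitz. The load in \eqref{fo:state} is the solution for
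\[
x_s=\ell+\lambda\ell\,(s\wedge t)+\int_t^{s\vee t}(\lambda\Theta_r+\delta_r)\dd r+\sigma(W_{s\vee t}-W_t).
\]
We have $\|x\|\le C(1+|\ell|+\|W\|)$, $\|x-x'\|\le C_\cK\Delta$, and $\|M-M'\|\le|m-m'|+\|L-L'\|$. This gives the bounds on $Z$. Those on $Y$ follow from the growth of $g$ and $g'$, because $c$ is uniformly Lipschitz in $\ell$ and $|c|+|\partial_\alpha c|\le C(1+|\ell|)$.
\end{proof}

\begin{proposition}[Growth and continuity]
\label{pr:value}
For every nonempty $\cB\subset\cA$, the function $V^\cB(t,z)=\inf_{\delta\in\cB}\EE[Y^{t,z,\delta}]$ satisfies $|V^\cB(t,z)|\le C(1+|m|)^q$ on $Q$, and
\[
|V^\cB(t,z)-V^\cB(t',z')|\le C_\cK\bigl(|z-z'|+|t-t'|^{1/2}\bigr),\qquad z,z'\in\cK,
\]
with constants independent of $\cB$.
\end{proposition}

\begin{proof}
Take expectations in \eqref{fo:growth}, and in \eqref{fo:stability} with $\delta'=\delta$, using the Cauchy--Schwarz and Doob inequalities. The resulting bounds are uniform in $\delta$.
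\end{proof}

\section{Dynamic Programming Principle}

For $n\ge1$ let $s_k=kT/n$. Let $\cA^n$ be the class of controls which are constant in time on each cell $[s_k,s_{k+1})$, and set $V_n=V^{\cA^n}\ge V$. Given $\delta\in\cA$, define $\delta^n\in\cA^n$ to be $0$ on the first cell and, on every other cell, the time average of $\delta$ over the preceding one. The linear maps $\delta\mapsto\delta^n$ have norm at most $1$ on $L^1[0,T]$. They converge to the identity on continuous functions, hence on all of $L^1[0,T]$. Thus
\begin{equation}
\label{fo:density}
\int_0^T|\delta^n_s-\delta_s|\dd s\longrightarrow0\qquad\text{for every }\omega .
\end{equation}
By \eqref{fo:stability} and dominated convergence, $V_n\to V$ pointwise. The convergence is locally uniform by Proposition \ref{pr:value}.

\begin{lemma}[Backward induction]
\label{le:discrete}
If $\delta\in\cA^n$ and $Z=Z^{s_j,z,\delta}$, then
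\[
\int_{s_j}^{s_k}c(s,L_s,\delta_s)\dd s+V_n(s_k,Z_{s_k}),\qquad k=j,\dots,n,
\]
is a submartingale with respect to $(\cF_{s_k})$.
\end{lemma}

\begin{proof}
Set $R_n(z)=g(m)$ and, for $k=n-1,\dots,0$,
\[
F_k(z,\alpha)=\EE\Bigl[\int_{s_k}^{s_{k+1}}c(s,L^{s_k,z,\alpha}_s,\alpha)\dd s+R_{k+1}\bigl(Z^{s_k,z,\alpha}_{s_{k+1}}\bigr)\Bigr],
\qquad R_k(z)=\min_{\alpha\in A}F_k(z,\alpha).
\]
By induction, Proposition \ref{pr:path} and dominated convergence, $F_k$ and $R_k$ are continuous with polynomial growth. The smallest minimizer $\alpha^*_k(z)$ is then lower semicontinuous in $z$, hence Borel.

By uniqueness in \eqref{fo:state}, on $[s_k,s_{k+1}]$ the process $Z$ is the state restarted from $Z_{s_k}$ with the constant control $\delta_{s_k}$. These two variables are $\cF_{s_k}$-measurable, while the increments of $W$ after $s_k$ are independent of $\cF_{s_k}$. Therefore
\[
\EE\Bigl[\int_{s_k}^{s_{k+1}}c(s,L_s,\delta_s)\dd s+R_{k+1}(Z_{s_{k+1}})\Bigm|\cF_{s_k}\Bigr]
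=F_k(Z_{s_k},\delta_{s_k})\ge R_k(Z_{s_k}),
\]
with equality for the control defined recursively by $\delta_{s_k}=\alpha_k^*(Z_{s_k})$. Taking expectations and summing over $k\ge j$ gives $\EE[Y^{s_j,z,\delta}]\ge R_j(z)$, with equality for that control. So $R_j=V_n(s_j,\cdot)$ for every $j$, and the last display is the submartingale property.
\end{proof}

\begin{theorem}[Dynamic programming principle]
\label{thm:dpp}
Let $(t,z)\in Q$, $\delta\in\cA$ and $Z=Z^{t,z,\delta}$. For every stopping time $\tau$ with values in $[t,T]$,
\begin{equation}
\label{fo:dpp}
V(t,z)\le\EE\Bigl[\int_t^\tau c(s,L_s,\delta_s)\dd s+V(\tau,Z_\tau)\Bigr]\le\EE\bigl[Y^{t,z,\delta}\bigr].
\end{equation}
In particular, $V(t,z)$ is the infimum over $\delta$ of the middle term.
\end{theorem}

\begin{proof}
Round $t$ and $\tau$ up to grid points $t_n$ and $\tau_n$, and let $Z^n=Z^{t_n,z,\delta^n}$. Optional sampling in Lemma \ref{le:discrete}, at the times $t_n\le\tau_n\le T$, gives
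\[
V_n(t_n,z)\le\EE\Bigl[\int_{t_n}^{\tau_n}c(s,L^n_s,\delta^n_s)\dd s+V_n(\tau_n,Z^n_{\tau_n})\Bigr]\le\EE\bigl[Y^{t_n,z,\delta^n}\bigr].
\]
By \eqref{fo:stability} and \eqref{fo:density}, $\|Z^n-Z\|\to0$ pathwise. Since $V_n\to V$ locally uniformly, the two random variables above converge to those in \eqref{fo:dpp}. They are dominated by $C(1+|z|+\|W\|)^q$, so their expectations converge too.
\end{proof}

\section{Hamilton-Jacobi-Bellman (HJB) System}

For a function $\psi$ of class $C^{1,2,1}$ in $y=(t,\ell,m)$ and for $\alpha\in A$, set
\[
P^\alpha\psi=\psi_t+\frac{\sigma^2}2\psi_{\ell\ell}+\bigl[\alpha-\lambda(\ell-\Theta_t)\bigr]\psi_\ell+c(t,\ell,\alpha),
\qquad P\psi=\min_{\alpha\in A}P^\alpha\psi .
\]
Thus $P\psi=\psi_t+\frac{\sigma^2}2\psi_{\ell\ell}+\cH(t,\ell,\psi_\ell)$, where
\[
\cH(t,\ell,p)=\min_{\alpha\in A}\bigl\{[\alpha-\lambda(\ell-\Theta_t)]p+c(t,\ell,\alpha)\bigr\}
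\]
is continuous, and Lipschitz in $p$ with a constant of the form $C_0(1+|\ell|)$. The HJB system is
\begin{equation}
\label{fo:HJB}
Pv=0,\qquad v_\ell=0\ \text{ on }\{\ell=\ellbar\},\qquad v_m+g'(m)=0\ \text{ on }\{\ell=m\},\qquad v(T,\cdot)=0 .
\end{equation}
We say that $\psi$ touches $u$ from above (below) at $y$ if $u-\psi$ has a local maximum (minimum) at $y$ relative to $Q$.

\begin{definition}[Viscosity solution]
\label{de:viscosity}
An upper semicontinuous $u:Q\to\RR$ with $u(T,\cdot)\le0$ is a subsolution of \eqref{fo:HJB} if, whenever $\psi\in C^{1,2,1}$ touches $u$ from above at $y=(t,\ell,m)$ with $t<T$, at least one of the numbers
\[
P\psi(y),\qquad\psi_\ell(y)\ \ (\text{if }\ell=\ellbar),\qquad\psi_m(y)+g'(m)\ \ (\text{if }\ell=m)
\]
is nonnegative. A lower semicontinuous $w:Q\to\RR$ with $w(T,\cdot)\ge0$ is a supersolution if at least one of these numbers is nonpositive whenever $\psi$ touches $w$ from below at such a point. A solution is a function with both properties.
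\end{definition}

These are the relaxed min--max conditions of \cite{CC}, whose operators $G$, $B_0$ and $B_M$ are the negatives of the three numbers listed. At the corner, all three are present.

\begin{remark}[Homogeneous form]
\label{re:homogeneous}
Call
\[
P\psi(y),\qquad\psi_\ell(y)\ \ (\text{if }\ell=\ellbar),\qquad\psi_m(y)\ \ (\text{if }\ell=m)
\]
the \emph{active quantities} of $\psi$ at $y$. Adding $g(m)$ to $\psi$ changes neither $P\psi$ nor $\psi_\ell$. So the test in Definition \ref{de:viscosity} says that, for $t<T$, a function touching $u+g$ from above has a nonnegative active quantity, and a function touching $w+g$ from below has a nonpositive one.
\end{remark}

\section{Viscosity Solutions of the HJB System}

\subsection{The Value Function as a Viscosity Solution}

\begin{theorem}[Viscosity characterization]
\label{thm:main}
Under the assumptions of Section \ref{sec:model}, the value function $v$ is continuous, satisfies $|v|\le C(1+|m|)^q$, and is a viscosity solution of \eqref{fo:HJB}. There is no other viscosity solution of polynomial growth.
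\end{theorem}

\begin{proof}
Continuity and growth come from Proposition \ref{pr:value}, and $v(T,\cdot)=0$ by definition. Uniqueness will follow from Theorem \ref{thm:comparison}. It remains to check the tests of Remark \ref{re:homogeneous} for $V=v+g$.

Let $\psi$ touch $V$ at $y_0=(t_0,z_0)$, with $t_0<T$ and, after adding a constant, $\psi(y_0)=V(y_0)$. Let $O=\{y\in Q:|y-y_0|\le\rho\}$. We take $\rho\in(0,T-t_0)$ so small that $y_0$ is an extremum of $V-\psi$ over $O$, and that $O$ meets only those sides of the wedge which contain $y_0$. For $\delta\in\cA$ and $Z=Z^{t_0,z_0,\delta}$, let $\tau$ be the first time $s\ge t_0$ at which $|(s,Z_s)-y_0|=\rho$. Then $t_0<\tau\le t_0+\rho$, and It\^o's formula\footnote{If $\psi$ is given only on $Q$, with derivatives continuous up to the boundary, apply the formula to $(L+\eta,M+2\eta)$, which stays in the interior of $D$, and let $\eta\downarrow0$.} gives
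\begin{equation}
\label{fo:ito}
\EE\Bigl[\int_{t_0}^\tau c(s,L_s,\delta_s)\dd s+\psi(\tau,Z_\tau)\Bigr]-V(y_0)
=\EE\int_{t_0}^\tau\bigl(P^{\delta_s}\psi\dd s+\psi_\ell\dd K_s+\psi_m\dd M_s\bigr),
\end{equation}
with the integrands evaluated at $(s,Z_s)$. Recall that $dK$ is carried by $\{L=\ellbar\}$ and $dM$ by $\{L=M\}$.

Suppose that $\psi$ touches from above and that all its active quantities at $y_0$ are negative. Choose $\alpha$ with $P^\alpha\psi(y_0)<0$, and take $\delta\equiv\alpha$. For small $\rho$, the right side of \eqref{fo:ito} is negative by continuity. The left side is nonnegative, by $\psi\ge V$ on $O$ and the first inequality in \eqref{fo:dpp}. This is a contradiction.

Suppose that $\psi$ touches from below and that all its active quantities at $y_0$ are positive. Subtracting $|y-y_0|^4$ from $\psi$ leaves them unchanged and ensures that $V(\tau,Z_\tau)\ge\psi(\tau,Z_\tau)+\rho^4$. For small $\rho$, the right side of \eqref{fo:ito} is nonnegative for every $\delta$, because $P^\alpha\psi\ge P\psi$. The second inequality in \eqref{fo:dpp} then gives $\EE[Y^{t_0,z_0,\delta}]\ge V(y_0)+\rho^4$ for every $\delta$, which contradicts the definition of $V$.
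\end{proof}

\subsection{Comparison Principle}

The equation has second derivatives only in the direction $e=(0,1,0)$. This reduces the second-order part of the argument to a statement about functions of one real variable.

\begin{lemma}[Ordered second derivatives]
\label{le:sums}
Let $u,-w:Q\to\RR$ be upper semicontinuous, let $\Phi$ be a quadratic form on $\RR^3$, and let $(y,y')$ maximize $u(y)-w(y')-\Phi(y-y')$ over $Q\times Q$. For each $h>0$ there are polynomials $\psi$, touching $u$ from above at a point $y_h$, and $\widetilde\psi$, touching $w$ from below at a point $y'_h$, such that
\[
\psi_{\ell\ell}(y_h)\le\widetilde\psi_{\ell\ell}(y_h').
\]
As $h\downarrow0$, we have $(y_h,y_h')\to(y,y')$, and both $\nabla\psi(y_h)$ and $\nabla\widetilde\psi(y_h')$ tend to $p=\nabla\Phi(y-y')$.
\end{lemma}

\begin{proof}
On the closed sets $Q-y$ and $Q-y'$ respectively, define
\[
u_1(\xi)=u(y+\xi)-u(y)-p\cdot\xi,\qquad u_2(\xi)=w(y')-w(y'+\xi)+p\cdot\xi .
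\]
Then $u_i(0)=0$ and, by maximality, for some $\Lambda>0$,
\begin{equation}
\label{fo:sum}
u_1(\xi)+u_2(\eta)\le\Phi(\xi-\eta)\le\tfrac\Lambda4|\xi-\eta|^2 .
\end{equation}
In particular $u_i(\xi)\le\frac\Lambda4|\xi|^2$. For $r\in\RR$ set
\[
U_i(r)=\sup_\xi\bigl\{u_i(\xi)-\Lambda|\xi-re|^2\bigr\}.
\]
A point $\xi$ which does at least as well as $0$ satisfies $|\xi-re|^2\le\frac14|\xi|^2+r^2$, and hence $|\xi|\le4|r|$. So the supremum is attained at such a point, and $U_i(0)=0$. The function $U_i$ is continuous, because $U_i(r)+\Lambda r^2$ is finite and convex. Moreover $U_1+U_2\le0$, by \eqref{fo:sum} and $|\xi-\eta|^2\le2|\xi-re|^2+2|\eta-re|^2$.

Let $\pi_i$ be the polynomial of degree at most two which agrees with $U_i$ at $-h$, $0$ and $h$. Then $\pi_i''=(U_i(h)+U_i(-h))/h^2$, so
\[
\pi_1''+\pi_2''\le0 .
\]
Since $U_i-\pi_i$ vanishes at the three nodes, it attains its maximum over $[-h,h]$ at an interior point $r_i$. Let $\xi^i$ attain $U_i(r_i)$, so that $|\xi^i|\le4h$. The function
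\[
(\xi,r)\longmapsto u_i(\xi)-\Lambda|\xi-re|^2-\pi_i(r)
\]
has a local maximum at $(\xi^i,r_i)$. Write $\xi=(\xi_t,\xi_\ell,\xi_m)$. Differentiating in $r$ gives $\pi_i'(r_i)=2\Lambda(\xi^i_\ell-r_i)$. Substituting $r=r_i+\xi_\ell-\xi^i_\ell$ shows that $u_i-\psi_i$ has a local maximum at $\xi^i$, where
\[
\psi_i(\xi)=\Lambda(\xi_t^2+\xi_m^2)+\pi_i(r_i+\xi_\ell-\xi^i_\ell).
\]
Here $\nabla\psi_i(\xi^i)=2\Lambda(\xi^i-r_ie)=O(h)$ and $(\psi_i)_{\ell\ell}=\pi_i''$. The lemma follows with $y_h=y+\xi^1$, $y'_h=y'+\xi^2$, $\psi(y+\xi)=p\cdot\xi+\psi_1(\xi)$ and $\widetilde\psi(y'+\xi)=p\cdot\xi-\psi_2(\xi)$.
\end{proof}

\begin{theorem}[Comparison principle]
\label{thm:comparison}
Under the assumptions of Section \ref{sec:model}, let $u$ be a subsolution and $w$ a supersolution of \eqref{fo:HJB}, both of polynomial growth. Then $u\le w$ on $Q$. The two terminal conditions may be replaced by $u(T,\cdot)\le w(T,\cdot)$.
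\end{theorem}

\begin{proof}
\emph{Step 1: strict inequalities.} Let
\[
\zeta=1+(\ell-\ellbar-2)^2+(m-\ell-1)^2,\qquad\chi=e^{\gamma(T-t)}\zeta^N,
\]
where the integer $N\ge1$ exceeds the growth orders of $u+g$ and $w+g$. We have $\zeta_\ell=-2-2(m-\ell)\le-2$ on $\{\ell=\ellbar\}$ and $\zeta_m=-2$ on $\{\ell=m\}$. Since $\zeta$ is comparable to $1+|z|^2$, we also have $\frac{\sigma^2}2\chi_{\ell\ell}+C_0(1+|\ell|)|\chi_\ell|\le C_1\chi$ for some $C_1>0$ independent of $\gamma$. With $\gamma=C_1+1$,
\[
\chi_t+\frac{\sigma^2}2\chi_{\ell\ell}+C_0(1+|\ell|)|\chi_\ell|\le-1,\qquad
\chi_\ell\le-1\ \text{ on }\{\ell=\ellbar\},\qquad\chi_m\le-1\ \text{ on }\{\ell=m\}.
\]
Fix $\eps>0$. Adding $\eps\chi$ to a test function thus lowers each active quantity by at least $\eps$, and subtracting $\eps\chi$ raises each by at least $\eps$. Set
\[
u_\eps=u+g-\eps\chi,\qquad w_\eps=w+g+\eps\chi .
\]
By Remark \ref{re:homogeneous}, for $t<T$, \emph{a function touching $u_\eps$ from above has an active quantity $\ge\eps$, and a function touching $w_\eps$ from below has an active quantity $\le-\eps$.} As $\eps$ is arbitrary, it suffices to rule out $S:=\sup_Q(u_\eps-w_\eps)>0$. Suppose that $S>0$.

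\vskip 4pt
\emph{Step 2: doubling.} By uniform continuity, choose $k_n\ge n$ such that $k_n(t-t')^2\le1$ implies $|\Theta_t-\Theta_{t'}|\le1/n$. Set
\[
\Phi_n(t,\ell,m)=\tfrac12\bigl(k_nt^2+n^2\ell^2+nm^2\bigr).
\]
The functions $u_\eps$ and $-w_\eps$ are upper semicontinuous and tend to $-\infty$ at infinity. So $u_\eps(y)-w_\eps(y')-\Phi_n(y-y')$ has a maximizer $(y_n,y_n')$ in $Q\times Q$, and
\[
S+\Phi_n(y_n-y_n')\le u_\eps(y_n)-w_\eps(y_n').
\]
It follows that $y_n$, $y_n'$ and $\Phi_n(y_n-y_n')$ are bounded. Along a subsequence, $y_n$ and $y_n'$ therefore have a common limit $\bar y$, and
\[
S+\limsup_n\Phi_n(y_n-y_n')\le u_\eps(\bar y)-w_\eps(\bar y)\le S .
\]
Hence $\Phi_n(y_n-y_n')\to0$. Also $\bar y\notin\{T\}\times D$, because $u_\eps<w_\eps$ there. Write $y_n=(t,\ell,m)$ and $y_n'=(t',\ell',m')$. Then
\[
\theta_n:=n|\ell-\ell'|\longrightarrow0,
\]
and for large $n$ we have $t,t'<T$, $\theta_n<\eps$ and $|\Theta_t-\Theta_{t'}|\le1/n$. Fix such an $n$.

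\vskip 4pt
\emph{Step 3: the boundary.} The vector $p=\nabla\Phi_n(y_n-y_n')$ has spatial components $p_\ell=n^2(\ell-\ell')$ and $p_m=n(m-m')$. From $\ellbar\le\ell\le m$ and $\ellbar\le\ell'\le m'$ we read off
\begin{equation}
\label{fo:signs}
\begin{aligned}
\ell=\ellbar\ &\Longrightarrow\ p_\ell\le0,&\qquad\ell=m\ &\Longrightarrow\ p_m\le n(\ell-\ell')<\eps,\\
\ell'=\ellbar\ &\Longrightarrow\ p_\ell\ge0,&\qquad\ell'=m'\ &\Longrightarrow\ p_m\ge n(\ell-\ell')>-\eps .
\end{aligned}
\end{equation}
Apply Lemma \ref{le:sums} to $u_\eps$, $w_\eps$ and $\Phi_n$. The sides of the wedge are closed, so for small $h$ the contact point $y_h$ lies on a side only if $y_n$ does, and likewise for $y_h'$ and $y_n'$. The gradients at the contact points tend to $p$. By \eqref{fo:signs}, for small $h$ neither of the active quantities supplied by Step 1 can be a boundary quantity. Therefore
\[
P\psi(y_h)\ge\eps,\qquad P\widetilde\psi(y_h')\le-\eps .
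\]

\vskip 4pt
\emph{Step 4: the equation.} Subtract these inequalities, use $\psi_{\ell\ell}(y_h)\le\widetilde\psi_{\ell\ell}(y'_h)$, and let $h\downarrow0$. The time derivatives cancel in the limit. Since $|p_\ell|=n\theta_n$,
\begin{align*}
2\eps&\le\cH(t,\ell,p_\ell)-\cH(t',\ell',p_\ell)\\
&\le\lambda\bigl(|\ell-\ell'|+|\Theta_t-\Theta_{t'}|\bigr)\,n\theta_n+\max_{\alpha\in A}|c(t,\ell,\alpha)-c(t',\ell',\alpha)|.
\end{align*}
The first term is at most $\lambda(\theta_n^2+\theta_n)$. As $n\to\infty$ it tends to $0$, and so does the second, by continuity of $c$. This contradicts $\eps>0$.
\end{proof}

\end{document}
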